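\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Event-triggered Dynamic Average Consensus: A Counterexample and a Short Proof for a Corrected Mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the claim of Xu, Duan, Wen and Sun that their event-triggered scheme attains exact dynamic average consensus with convergent gains and a uniform positive inter-event time. The setting is a connected undirected graph and bounded $C^1$ references with bounded derivatives. The claim is false, so it has no proof at its stated strength. First, we construct a two-agent solution along which the error does not vanish, the gain diverges and the inter-event times tend to zero. Second, we show that no deterministic causal scheme with at least two agents combines vanishing error with a positive minimum inter-event time for all such references. Third, we insert one decaying integrable weight into the triggering rule and give a short elementary proof that the error then vanishes and the gains converge, with no Zeno behavior and no further assumptions. Finally, a closed-form example shows the failure of the original claim in a few lines.
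\end{abstract}

\section{Introduction}
In dynamic average consensus (DAC), every agent of a network observes its own time-varying signal and has to track the mean of all the signals. When messages are sent only at discrete events, one would like the tracking error to vanish and the times between events to stay bounded away from zero. See \cite{survey} for a survey of event-triggered consensus.

Each goal has been reached separately. Kia, Cort\'es and Mart\'inez \cite{kia} obtain positive lower bounds on the inter-event times with a bounded error. Qian \emph{et al.} \cite{qian} obtain a designable lower bound with any prescribed positive error tolerance. George, Yi and Yang \cite{george} obtain vanishing error without Zeno behavior, using a triggering parameter that depends on global information. For static average consensus the two goals are compatible \cite{berneburg}, while in other control loops arbitrarily small disturbances can destroy a positive minimum inter-event time \cite{borgers}.

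Xu, Duan, Wen and Sun \cite{xu} state that a fully distributed adaptive scheme reaches both goals for DAC. We set out to simplify the proof of their main theorem, and found that the theorem does not hold. Its proof uses a Lyapunov function that jumps upward at every event, and the jumps are not counted. We therefore cannot give a proof of the original statement. We refute it, and prove its convergence conclusions for a corrected triggering rule. We know of no earlier correction.

Under the assumptions of \cite{xu}, recalled in Section~\ref{sec:pre}, the contributions are as follows.
\begin{enumerate}
\item All three conclusions of \cite[Theorems 1 and 2]{xu} fail along a single two-agent solution, for any parameter values shared by the two agents (Theorem~\ref{thm:counter}). No deterministic causal redesign can guarantee both exact tracking and a positive minimum inter-event time (Theorem~\ref{thm:imposs}).
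\item Once one term of the triggering rule is divided by the square of a nonincreasing integrable weight, all conclusions of \cite[Theorem 1]{xu} hold (Theorem~\ref{thm:main}). The internal states may start anywhere and no global information is used. The proof rests on one Cauchy--Schwarz estimate and one energy inequality. It also shows that the original rule is free of Zeno behavior, with inter-event times at least of order $1/t$. This order is sharp.
\end{enumerate}
Numbers of statements and equations in \cite{xu} refer to the arXiv version. We have not compared it with the text of the journal version.

\section{Preliminaries}\label{sec:pre}
\subsection{Notation}
We write $[s]_+=\max\{s,0\}$. Sums over $i$ and $j$ run from $1$ to $n$, and time arguments are often dropped. The letter $K$ denotes a positive constant that may change from line to line. It may depend on the graph, the constant design parameters, the initial values and the bounds $\epsilon_1,\epsilon_2$ below. It never depends on time, on an event index, or on the weight $h$ of Section~\ref{sec:trig}. A term $O(s)$ has absolute value at most $Ks$.

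\subsection{Graph theory}
There are $n\ge2$ agents. We put $a_{ij}=1$ if $i\ne j$ are neighbors and $a_{ij}=0$ otherwise.
\begin{assumption}\label{as1}
One has $a_{ij}=a_{ji}$, and any two agents are joined by a path.
\end{assumption}

\subsection{Reference signals}
Agent $i$ observes $r_i:[0,\infty)\to\mathbb R$ and keeps an estimate $x_i$ of $\bar r=\frac1n\sum_jr_j$. Its error is $\tilde x_i=x_i-\bar r$.
\begin{assumption}\label{as2}
Each $r_i$ is $C^1$, and $|r_i|\le\epsilon_1$, $|\dot r_i|\le\epsilon_2$ on $[0,\infty)$ for some constants $\epsilon_1,\epsilon_2$.
\end{assumption}

\subsection{Problem formulation}\label{sec:problem}
For the scheme recalled in Section~\ref{sec:main}, which has adaptive gains $c_{ij},\hat c_{ij}$, three properties are at issue.
\begin{itemize}
\item[(P1)] Every $\tilde x_i(t)$ tends to zero.
\item[(P2)] Each pair $c_{ij}(t),\hat c_{ij}(t)$ has a common finite positive limit.
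\item[(P3)] The inter-event times of each agent have a positive infimum.
\end{itemize}
Under Assumptions~\ref{as1} and \ref{as2}, \cite[Theorem 1]{xu} asserts (P1) and (P2), and \cite[Theorem 2]{xu} asserts (P3).

Properties (P1) and (P3) make sense for any event-based scheme. Fix the initial values and let $r_2=\dots=r_n=0$. Suppose that every $r_1$ allowed by Assumption~\ref{as2} produces a run on $[0,\infty)$ with finitely many broadcasts in each bounded interval. The \emph{record} at time $t$ is the list of times and contents of agent $1$'s broadcasts in $[0,t]$. We call the scheme \emph{deterministic and causal} if
\begin{itemize}
\item the record at time $t$ is determined by $r_1|_{[0,t]}$, and
\item $x_2(t)$ is determined by $t$ and that record.
\end{itemize}
Thus the other agents learn about $r_1$ only from what agent $1$ sends and when. The contents of messages are unrestricted.

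\section{Main results}\label{sec:main}
The next three subsections describe the scheme of \cite{xu}. The only change is the weight $h$ in \eqref{eq:f}.

\subsection{Event-based DAC algorithm}
Each agent broadcasts at time $0$ and at its later events. Let $\hat x_i(t)$ be the last value of $x_i$ broadcast up to time $t$, and let $e_i=\hat x_i-x_i$. With $\gamma,\mu_1,\mu_2>0$, $\mu(t)=\mu_1e^{-\mu_2t}$ and arbitrary $z_i(0)$, the estimator is
\begin{align}
x_i&=z_i+r_i,\qquad \dot z_i=-\gamma z_i+u_i,\label{eq:x}\\
u_i&=-\sum_ja_{ij}c_{ij}\frac{\hat x_i-\hat x_j}{|\hat x_i-\hat x_j|+\mu}.\label{eq:u}
\end{align}
The form \eqref{eq:x} was used earlier in \cite{george}. We abbreviate
\begin{gather*}
q_{ij}=\frac{a_{ij}|\hat x_i-\hat x_j|^2}{|\hat x_i-\hat x_j|+\mu},\\
Q_i=\sum_jq_{ij},\qquad C_i=\sum_ja_{ij}c_{ij}.
\end{gather*}

\subsection{Weighted event-triggered mechanism}\label{sec:trig}
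Let $0<\alpha_i\le1\le\beta_i$ and $\delta_i,\bar f_i>0$. Let $h:[0,\infty)\to(0,1]$ be continuous and nonincreasing. At each of its broadcasts, agent $i$ sets $f_i=\bar f_i$. Afterwards
\begin{equation}\label{eq:f}
\dot f_i=-\frac{p_i}{h^2}-\delta_i,\qquad
p_i=\big[\beta_iC_i|e_i|-\alpha_iQ_i\big]_+,
\end{equation}
and its next event occurs when $f_i$ reaches zero. In the notation of \cite{xu}, $p_i=-\min\{\eta_i,0\}$. Hence \emph{$h\equiv1$ is exactly the original mechanism}.

\subsection{Adaptive update law}
The gains obey
\begin{equation}\label{eq:c}
\dot c_{ij}=q_{ij}-\sigma_{ij}(c_{ij}-\hat c_{ij}),\quad
\dot{\hat c}_{ij}=\nu_{ij}(c_{ij}-\hat c_{ij}).
\end{equation}
Here $\sigma_{ij},\nu_{ij}>0$ and $c_{ij}(0)\ge\hat c_{ij}(0)\ge1$, and all four quantities are symmetric in $i,j$. Parameters and initial values that meet the conditions of these three subsections are called admissible.

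\subsection{Main theorems}
The first theorem refutes (P1), (P2) and (P3) at once.

\begin{theorem}\label{thm:counter}
Let $h\equiv1$. Take two adjacent agents with any common admissible parameters $\alpha,\beta,\delta,\bar f,\sigma,\nu,\gamma,\mu_1,\mu_2$ and any admissible initial gains. There are initial states $z_i(0)$ and references satisfying Assumption~\ref{as2} for which both agents trigger at the same times $t_k\to\infty$, and
\begin{gather*}
|\tilde x_i(t_k)|=\sqrt{\bar f/(2\beta)}\quad\text{for all }k,\\
\lim_{t\to\infty}\frac{c_{12}(t)}{t}>0,\qquad
\lim_{k\to\infty}t_k(t_{k+1}-t_k)=1+\frac\sigma\nu .
\end{gather*}
\end{theorem}

The second shows that a correction has to give up (P1) or (P3).

\begin{theorem}\label{thm:imposs}
Let $n\ge2$ and $r_2=\dots=r_n=0$. For every deterministic causal scheme with fixed initial values, there is a $C^1$ signal $r_1$ with $|r_1|,|\dot r_1|\le1$ for which (P1) or (P3) fails.
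\end{theorem}

The third treats the original and the corrected mechanisms together. Put
\[
H(t)=1+\int_0^th(s)\,ds.
\]

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as1} and \ref{as2} hold, let the parameters and initial values be admissible, and let $h:[0,\infty)\to(0,1]$ be continuous and nonincreasing. Then \eqref{eq:x}--\eqref{eq:c} has a unique solution on $[0,\infty)$, with finitely many events in each bounded interval, and the following hold.
\begin{itemize}
\item[(a)] For all $i,j$ and $t\ge0$,
\[
c_{ij}(t)+\int_0^t|\tilde x_i(s)|\,ds\le KH(t).
\]
\item[(b)] Consecutive events $a<b$ of any one agent satisfy
\[
b-a\ge\frac{h(b)}{KH(b)}.
\]
\item[(c)] If $\int_0^\infty h<\infty$, then (P1) and (P2) hold.
\end{itemize}
\end{theorem}

Appendices~\ref{app:counter}--\ref{app:main} contain the proofs, which are independent of one another.

\subsection{Some discussions}
Table~\ref{tab} compares the claims of \cite{xu} with what is proved here.

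\begin{table}[!t]
\centering
\caption{Properties guaranteed for all admissible data under Assumptions~\ref{as1} and \ref{as2}.}
\label{tab}
\renewcommand\arraystretch{1.2}
\begin{tabular}{lccc}
\hline
&claimed in \cite{xu}&$h\equiv1$&$h$ integrable\\
\hline
vanishing error (P1)&yes&no&yes\\
convergent gains (P2)&yes&no&yes\\
uniform interval (P3)&yes&no&no\\
no Zeno behavior&yes&yes&yes\\
\hline
\end{tabular}
\end{table}

\subsubsection{Discussion on the original mechanism}
The Lyapunov function $V$ of \cite[Appendix A]{xu} contains the term $\theta_1\sum_if_i$ with $\theta_1>0$. Its derivative is bounded between events in \cite[(25)]{xu}, and the bound is integrated over $[0,t]$ in \cite[(26)]{xu}. However, $V$ increases by $\theta_1\bar f_i$ at each event of agent $i$. These events are at most $\bar f_i/\delta_i$ apart, so the omitted jumps have infinite sum. The proof of \cite[Theorem 2]{xu} relies on the bounds obtained from this step.

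The failure is not confined to symmetric examples. By Theorem~\ref{thm:main} and the form of \eqref{eq:x}--\eqref{eq:c}, the original scheme is deterministic and causal. If its gains are bounded, then \eqref{eq:p} and \eqref{eq:budget} below give (P3). So Theorem~\ref{thm:imposs} shows that \cite[Theorem 1]{xu} fails for some reference on every connected graph with $n\ge2$, for all admissible parameters and initial values.

Some guarantees survive. For $h\equiv1$, Theorem~\ref{thm:main} gives $c_{ij}(t)\le K(1+t)$ and $b-a\ge1/(K(1+b))$. By Theorem~\ref{thm:counter}, both orders are attained. Also, $h\equiv\varepsilon\le1$ gives the same events as the original rule with $\bar f_i$ and $\delta_i$ multiplied by $\varepsilon^2$. For that rule,
\[
\limsup_{t\to\infty}\frac1t\int_0^t|\tilde x_i(s)|\,ds\le K\varepsilon,
\]
with $K$ independent of $\varepsilon$.

\subsubsection{Discussion on the corrected mechanism}
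The choice $h=\mu/\mu_1$ needs nothing that the agents do not already know. The choice $h=(1+t)^{-\rho}$, with any $\rho>1$, gives (P1) and (P2) with inter-event times at least of order $t^{-\rho}$. Thresholds that decay in time are a familiar device \cite{seyboth}, and so are triggers based on an integral of the error \cite{mousavi}.

The energy used in Appendix~\ref{app:main} is the function $V$ of \cite{xu} with its two tuning constants set to zero. The cancellation between the input and the adaptive law is taken from \cite{xu,george}. The simplification lies in bounding the growth of the energy by its own square root. This removes the tuning constants and the triggering variables from the energy. The proof also does without the Laplacian spectrum and pseudoinverse, the comparison lemma, and the external convergence theorem that \cite{xu} applies to the gains.

\section{Examples}
A finite simulation cannot decide (P1)--(P3), so we use exact solutions.

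\subsection{Setting}
Take two adjacent agents with common admissible parameters, $h\equiv1$, and $c_{12}(0)=\hat c_{12}(0)=c_0\ge1$.

\subsection{Failure of exact estimation}
Fix any $A>0$, let $z_1(0)=z_2(0)=0$, and set
\[
r_1(t)=-r_2(t)=A\sin\omega t,\qquad
\omega=\frac{\pi\delta+2\beta c_0A}{\bar f}.
\]
Both agents broadcast $0$ at time $0$. Until the next event, $u_i=0$, $q_{12}=0$, $c_{12}=c_0$ and $x_i=r_i$. Hence
\[
f_i(t)=\bar f-\delta t-\frac{\beta c_0A}{\omega}(1-\cos\omega t),
\]
which first vanishes at $t=\pi/\omega$. At that time $x_i=0$, so both agents broadcast $0$ again and the calculation repeats. Since $\bar r=0$, we obtain $\tilde x_1(t)=A\sin\omega t$ for all $t$. This alone disproves \cite[Theorem 1]{xu}.

\subsection{Failure of the uniform inter-event bound}
The simulations in \cite{xu} use $\bar f=10$, $\beta=100$ and $\sigma=\nu=5$. With these values, the solution in Theorem~\ref{thm:counter} has an error of size $\sqrt{0.05}\approx0.22$ at every event, and its inter-event times are asymptotic to $2/t$.

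\section{Conclusion}
For bounded references with bounded derivatives, no deterministic causal scheme with at least two agents guarantees both exact DAC and a positive minimum inter-event time. The scheme of \cite{xu} guarantees neither. On connected undirected graphs, a nonincreasing integrable weight in its triggering rule restores exact tracking and convergence of the gains, without Zeno behavior.

\appendices
\section{Proof of Theorem~\ref{thm:counter}}\label{app:counter}
\begin{IEEEproof}
Let $\ell=\sqrt{2\bar f/\beta}$. We construct a trajectory $x_1=-x_2$ whose broadcast values alternate between $\ell/2$ and $-\ell/2$, and then find references that produce it.

\emph{Step 1: the gain.}
Let $c,\hat c$ solve \eqref{eq:c} from the given initial gains, with input $q=\ell^2/(\ell+\mu)$. Then
\begin{gather*}
\tfrac{d}{dt}(c-\hat c)=q-(\sigma+\nu)(c-\hat c),\\
\tfrac{d}{dt}\big(c+\tfrac\sigma\nu\hat c\big)=q=\ell+O(\mu).
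\end{gather*}
So $c-\hat c$ and $\dot c$ are bounded, and
\begin{equation}\label{eq:lin}
c(t)=\frac{\ell t}{1+\sigma/\nu}+O(1).
\end{equation}
The first equation also gives $c\ge\hat c$, so $\hat c$ is nondecreasing and $c\ge1$. Put $v=c\ell/(\ell+\mu)$. Since $c\mu$ is bounded, $v=c+O(1)$.

\emph{Step 2: one interval.}
Let $\phi(s)=3s^2-2s^3$. For $a\ge0$, $T>0$ and $t\in[a,a+T]$, define
\[
B=\ell-\int_a^{a+T}v,\qquad
E(t)=\int_a^tv+B\,\phi\Big(\frac{t-a}{T}\Big).
\]
Then $E(a)=0$ and $E(a+T)=\ell$. Let $T=T(a)$ be the smallest positive solution of
\begin{equation}\label{eq:T}
\delta T+\int_a^{a+T}\big[\beta c|E|-\alpha q\big]_+\,dt=\bar f .
\end{equation}
It exists and is at most $\bar f/\delta$, because the left side is continuous in $T$, tends to $0$ as $T\to0$, and is at least $\delta T$.

We claim that $B=O(T)$, uniformly in $a$. Put $P=c(a)T/\ell$. On $[a,a+T]$, both $c$ and $v$ equal $c(a)+O(1)$. Thus, for $0\le s\le1$,
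\begin{gather*}
B=\ell(1-P)+O(T),\\
E(a+sT)=\ell\big(Ps+(1-P)\phi(s)\big)+O(T).
\end{gather*}
Let $J(P)=2\int_0^1|Ps+(1-P)\phi(s)|\,ds$. Both $s$ and $\phi$ are nonnegative with integral $1/2$. So $J\ge1$, with equality for $0\le P\le1$. Also $J(P)=O(1+P)$, and $J(P)\to\infty$ as $P\to\infty$, because $\phi(s)\not\equiv s$.

As $q$ is bounded, \eqref{eq:T} gives $\beta\int_a^{a+T}c|E|=\bar f+O(T)$. Substitute $t=a+sT$, and use $Tc(t)=\ell P+O(T)$ and $\beta\ell^2=2\bar f$. The result is
\[
PJ(P)=1+O\big(T(1+P)\big).
\]
Since $T\le\bar f/\delta$ and $J(P)\to\infty$, this bounds $P$ uniformly in $a$. Therefore $|P-1|\le|PJ(P)-1|=O(T)$, and so
\begin{equation}\label{eq:B}
B=O(T),\qquad E=O(1),\qquad \frac1T=\frac{c(a)}{\ell}+O(1).
\end{equation}

\emph{Step 3: the references.}
Set $t_0=0$ and $t_{k+1}=t_k+T(t_k)$. Write $T_k,B_k,E_k$ for the objects belonging to $a=t_k$. By \eqref{eq:lin} and \eqref{eq:B}, $1/T_k=t_k/(1+\sigma/\nu)+O(1)$. Hence $t_k\to\infty$ and $t_kT_k\to1+\sigma/\nu$. On $[t_k,t_{k+1})$ define
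\[
y=(-1)^k(\ell/2-E_k),\qquad u=-(-1)^kv.
\]
The function $y$ is bounded and continuous, and between the $t_k$,
\[
\dot y-u=-(-1)^k\frac{B_k}{T_k}\,\phi'\Big(\frac{t-t_k}{T_k}\Big).
\]
This is bounded by \eqref{eq:B}. It extends continuously across the $t_k$, because $\phi'(0)=\phi'(1)=0$. Hence the solution of
\[
\dot r=-\gamma r+(\dot y-u+\gamma y),\qquad r(0)=0,
\]
is $C^1$, and $r$ and $\dot r$ are bounded.

Take $r_1=-r_2=r$ and $z_1=-z_2=y-r$, so that $z_1(0)=\ell/2$. Then $\dot z_1=-\gamma z_1+u$ and $x_1=-x_2=y$. With events at the $t_k$, we have $\hat x_1-\hat x_2=(-1)^k\ell$ on $[t_k,t_{k+1})$. So $q_{12}=q$, $c_{12}=c$, $u_1=-u_2=u$ and $|e_1|=|e_2|=|E_k|$. By \eqref{eq:T}, the strictly decreasing functions $f_1,f_2$ reach zero exactly at $t_{k+1}$. This is therefore the solution of \eqref{eq:x}--\eqref{eq:c}. Finally $\bar r=0$, so $|\tilde x_i(t_k)|=\ell/2$.
\end{IEEEproof}

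\section{Proof of Theorem~\ref{thm:imposs}}\label{app:imposs}
\begin{IEEEproof}
We use the standard adversary device of two inputs that an observer cannot tell apart. Build $r_1$ on successive blocks $(a,a+L]$, starting from $r_1(0)=0$. On each block it is one of the two functions
\[
\pm\frac L\pi\sin^2\frac{\pi(t-a)}{L},\qquad L\le1.
\]
Every such concatenation is $C^1$ with $|r_1|,|\dot r_1|\le1$, and so is every finite one continued by zero. By causality, later choices do not affect the record or $x_2$ up to time $a+L$.

If some sign makes agent $1$ broadcast during the block, choose that sign. Otherwise call the block silent. In a silent block the two signs give the same record, and hence the same $x_2$, at the midpoint. There $\bar r=\pm L/(\pi n)$, so we can choose a sign that gives $|\tilde x_2|\ge L/(\pi n)$ at the midpoint.

Choose the lengths in stages $m=1,2,\ldots$. Stage $m$ uses $L=1/m$, and ends once two consecutive blocks of that stage contain broadcasts.

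If some stage $m$ never ends, its blocks cover the remaining time and infinitely many are silent. Then $\limsup_{t\to\infty}|\tilde x_2(t)|\ge1/(\pi nm)$, and (P1) fails. If every stage ends, the blocks cover $(0,\infty)$ because $\sum1/m=\infty$. For each $m$, agent $1$ then has two distinct broadcast times less than $2/m$ apart, and (P3) fails.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{IEEEproof}
Between events one solves linear equations with continuous inputs, first for the gains, then for $z_i$, then for $f_i$. So the solution exists and is unique up to the first accumulation point $T^*$ of events, where $T^*=\infty$ if there is none. We work on $[0,T^*)$.

\emph{Step 1: the gains almost increase.}
The gains remain symmetric. Put $m_{ij}=c_{ij}+(\sigma_{ij}/\nu_{ij})\hat c_{ij}$. By \eqref{eq:c},
\begin{gather*}
\tfrac{d}{dt}(c_{ij}-\hat c_{ij})=q_{ij}-(\sigma_{ij}+\nu_{ij})(c_{ij}-\hat c_{ij}),\\
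\dot m_{ij}=q_{ij}\ge0 .
\end{gather*}
The first equation gives $c_{ij}\ge\hat c_{ij}$. So $\hat c_{ij}$ is nondecreasing, and $1\le c_{ij}\le m_{ij}\le Kc_{ij}$. The second equation then gives
\begin{equation}\label{eq:gain}
\int_0^tQ_i\le KC_i(t),\qquad 1\le C_i(s)\le KC_i(t)\quad(s\le t).
\end{equation}
Since $|u_i|\le C_i$, \eqref{eq:x} yields $\gamma|z_i(s)|\le\gamma|z_i(0)|+\max_{[0,s]}C_i$. Together with $|\dot r_i|\le\epsilon_2$, this gives
\begin{equation}\label{eq:speed}
|\dot x_i(s)|\le KC_i(t)\quad\text{for almost all }s\le t.
\end{equation}

\emph{Step 2: the cost of sampling.}
Let $a$ be an event of agent $i$, and let $b>a$ be no later than its next event. Since $e_i(a)=0$ and $p_i\le\beta_iC_i|e_i|$, \eqref{eq:speed} gives
\begin{equation}\label{eq:p}
p_i(s)\le KC_i(s)^2(s-a),\qquad a\le s<b.
\end{equation}
The triggering rule says that
\begin{equation}\label{eq:budget}
\delta_i(b-a)+\int_a^b\frac{p_i}{h^2}\le\bar f_i,
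\end{equation}
with equality if $b$ is the next event. Put $g_i=p_i/C_i$. By Cauchy--Schwarz,
\begin{align*}
\Big(\int_a^bg_i\Big)^2
&\le\int_a^b\frac{p_i}{h^2}\cdot\int_a^b\frac{h^2p_i}{C_i^2}\\
&\le K\int_a^bh(s)^2(s-a)\,ds\le K\Big(\int_a^bh\Big)^2,
\end{align*}
where the last step uses $h(s)(s-a)\le\int_a^sh$. Take square roots and add over the intervals of agent $i$ to obtain
\begin{equation}\label{eq:g}
\int_0^tg_i\le KH(t).
\end{equation}

\emph{Step 3: the energy.}
Let $D=\max_{i,j}|x_i-x_j|$. The definition of $p_i$ and $\alpha_i\le1\le\beta_i$ give
\begin{equation}\label{eq:e}
C_i|e_i|\le Q_i+C_ig_i,\qquad\text{so}\quad|e_i|\le Q_i+g_i .
\end{equation}
On an edge, $|\hat x_i-\hat x_j|\le q_{ij}+\mu$, so $|x_i-x_j|\le q_{ij}+\mu+|e_i|+|e_j|$. Adding along a path, we get
\begin{equation}\label{eq:D}
D\le K\Big(\mu+\sum_i(Q_i+g_i)\Big).
\end{equation}

Consider the function
\[
W=\frac12\sum_i\tilde x_i^2+\frac14\sum_{i,j}\Big(c_{ij}^2+\frac{\sigma_{ij}}{\nu_{ij}}\hat c_{ij}^2\Big)\ge1,
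\]
which is continuous across events and piecewise $C^1$. We have $\dot{\tilde x}_i=-\gamma\tilde x_i+u_i+w_i$, where $w_i=\gamma(r_i-\bar r)+\dot r_i-\dot{\bar r}$. The $w_i$ are bounded and sum to zero, so
\[
\sum_i\tilde x_iw_i=\sum_i(x_i-x_1)w_i\le KD.
\]
By symmetry $\sum_iu_i=0$, and
\[
\sum_i\tilde x_iu_i=\sum_i(\hat x_i-e_i)u_i
\le-\frac12\sum_{i,j}c_{ij}q_{ij}+\sum_iC_i|e_i|.
\]
The second term of $W$ has derivative
\[
\frac12\sum_{i,j}\big(c_{ij}q_{ij}-\sigma_{ij}(c_{ij}-\hat c_{ij})^2\big).
\]
The terms $c_{ij}q_{ij}$ cancel, and \eqref{eq:e} leaves
\begin{equation}\label{eq:W}
\dot W\le KD+\sum_i(Q_i+C_ig_i).
\end{equation}

Let $R(t)=\max_{[0,t]}\sqrt W$, so that $C_i\le KR(t)$ on $[0,t]$. By \eqref{eq:gain}, \eqref{eq:g} and \eqref{eq:D},
\[
\int_0^tD\le K(R+H),\qquad\int_0^t(Q_i+C_ig_i)\le KRH,
\]
where $R=R(t)\ge1$ and $H=H(t)\ge1$. Integrating \eqref{eq:W} up to a time at which the maximum is attained gives $R^2\le KRH$. Therefore
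\[
R(t)\le KH(t),\qquad\int_0^tD\le KH(t).
\]
The mean of the $\tilde x_i$ equals the mean of the $z_i$. It is a constant multiple of $e^{-\gamma t}$, because $\sum_iu_i=0$. Hence $|\tilde x_i|\le D+Ke^{-\gamma t}$, and (a) follows on $[0,T^*)$.

\emph{Step 4: the inter-event times.}
For consecutive events $a<b$ of agent $i$, put $S=(b-a)H(b)/h(b)\ge b-a$. On $[a,b]$ we have $C_i\le KH(b)$ and $h\ge h(b)$. So \eqref{eq:p} and the equality case of \eqref{eq:budget} give $\bar f_i\le\delta_iS+KS^2$. Thus $S\ge1/K$, which is (b).

If $T^*$ were finite, every inter-event time would be at least $h(T^*)/(KH(T^*))>0$, and events could not accumulate. Hence $T^*=\infty$.

\emph{Step 5: convergence.}
Suppose that $h$ is integrable, so that $H$ is bounded. By (a), the gains are bounded and $\tilde x_i$ is integrable. By \eqref{eq:speed} and Assumption~\ref{as2}, $\tilde x_i$ is Lipschitz. An integrable Lipschitz function on $[0,\infty)$ tends to zero, so (P1) holds.

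The functions $m_{ij}$ and $\hat c_{ij}$ are bounded and nondecreasing. They converge, and hence so does $c_{ij}$. Then $\dot{\hat c}_{ij}=\nu_{ij}(c_{ij}-\hat c_{ij})$ has a limit, which must be zero because $\hat c_{ij}$ is bounded. So $c_{ij}$ and $\hat c_{ij}$ have the same limit, and it is at least $1$. This is (P2).
\end{IEEEproof}

\end{document}
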